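\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Robustness of Regional Matching by Counting Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Tokuda gave two bounds on the amount of concentrated noise that
regional voting can withstand: one for every partition into square regions,
and a better one for a suitably shifted partition. We obtain both, with the
original constants and for all sizes of regions and noise blocks, from one
colouring of the cells. Each contaminated region has its corner in an enlarged
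noise block, and the colour of that corner names the partition. The commonest
colour gives the first bound and the rarest gives the second. No case
distinction or summation identity is needed. A separate example shows that the
second bound is exact for regions of side at least four.
\end{abstract}

\section{Introduction}

Suppose that a rule $G$ has to choose between candidates by looking at a nation
of voters, or at the pixels of an image. One may apply $G$ once to the whole
nation. One may also cut the nation into regions, apply $G$ to each, and elect
the candidate who carries most of them. Chen and Tokuda \cite{CT00} compared
these global and regional schemes under noise that comes in square blocks.
Their main result bounds the area of the regions reached by the noise, first
for an arbitrary partition and then for the best partition offered by the
shifting strategy of Hochbaum and Maass \cite{HM85}.

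The work in their proof lies in the second bound. They fix a block, find how
many regions it meets under each shift, and add up the answers. When the block
is no larger than a region, this means sorting the shifts into three classes.
When it is larger, it means listing products of ceilings and summing them by an
identity. This is the only proof of the shifting bound that we know in the
literature. (We refer to the arXiv text throughout, and have not examined the
proofs in the later journal papers \cite{CT03,CT05}.)

The purpose of this note is to remove that computation. The numbers being added
are the sizes of the colour classes of a single square, so their sum is its
area, and none of them has to be found. The two ingredients are old. Enlarging
a rectangle to turn an intersection into the containment of a point is standard
in the analysis of range queries \cite{KF93}. The closest use of it is by
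Levine and Feizi \cite{LF20}, who certify a vote over all overlapping
$s\times s$ windows by noting that $(n+s-1)^2$ of them meet an $n\times n$
patch. Choosing a shift of a lattice by sorting points into residue classes is
Blichfeldt's principle \cite{Bl14}. The mean number of tiles met by a rectangle
has also been studied for array storage \cite{ORS07}. Our contribution is to
combine the two ingredients into one short proof of both theorems, and to show
that the second is exact. No cited result is used in the proofs.

Section \ref{sec:theorems} sets out the model and proves the theorems and their
corollaries. Section \ref{sec:discussion} compares the two voting schemes and
discusses other decision rules and sharpness. Section \ref{sec:example} works
through an example.

\section{Theorems}\label{sec:theorems}

\subsection{Notations}

The model is that of \cite{CT00}. The nation is an $l\times m$ rectangle with
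opposite edges identified, so its $N=lm$ cells are the integer pairs $(x,y)$
taken modulo $(l,m)$. The \emph{square of side $s$ with corner $(x,y)$}
consists of the cells $(x+i,y+j)$ with $0\le i,j<s$. Regions have side $m_r$,
which divides $l$ and $m$. Noise blocks have side $m_n\le\min(l,m)$. We put
\[
  w=m_n+m_r-1 .
\]

The \emph{colour} of an integer pair, or of the cell it represents, is
$(x\bmod m_r,\;y\bmod m_r)$. For each of the $m_r^2$ colours $t$, the squares
of side $m_r$ whose corners have colour $t$ divide the nation into $K=N/m_r^2$
\emph{regions}. We call this \emph{partition $t$}. These are the $m_r^2$
partitions obtained by shifting the grid lines.

\subsection{Main Theorems}

Every cell votes for $A$ or for $B$. Before the noise is applied, a fraction
$\alpha>1/2$ of the cells vote for $A$. A majority always means more than half.

\begin{definition}[Voting]
\emph{National voting} selects the candidate with a majority of the cells.
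\emph{Regional voting} gives each region to the candidate with a majority of
its cells, and selects the candidate with a majority of the regions.
\end{definition}

\begin{definition}[Noise]
The noise occupies $p\ge1$ disjoint squares of side $m_n$, called
\emph{blocks}, of total size $S_c=p\,m_n^2$. It makes every cell of a block
vote for $B$ and leaves the other cells alone. We write $V$ for the number of
votes that it changes. A region is \emph{contaminated} if it meets a block, and
$S_r$ is the total size of the contaminated regions of a given partition.
\end{definition}

Chen and Tokuda assume that votes are evenly distributed. We need two
consequences of this, the second only for the corollaries.

\begin{assumption}\label{as:regions}
Without noise, $A$ wins every region of the partitions considered.
\end{assumption}

\begin{assumption}\label{as:share}
Without noise, $A$ has the national share of the votes in the union of the
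blocks. That is, $V=\alpha S_c$.
\end{assumption}

\begin{observation}\label{ob:win}
National voting retains $A$ exactly when $V<(\alpha-\frac12)N$. Regional voting
retains $A$ whenever $S_r<N/2$, since more than half of the regions are then
uncontaminated and $A$ wins all of those.
\end{observation}

Now \emph{enlarge} each block by $m_r-1$ columns to the left and $m_r-1$ rows
below. Thus the block with corner $(a,b)$ becomes the $w\times w$ array of
integer pairs
\[
  \{(x,y):\ a-m_r<x<a+m_n,\ \ b-m_r<y<b+m_n\}.
\]
Let $c_t$ be the number of pairs of colour $t$ in the $p$ arrays, each array
being counted separately. With this convention it does not matter whether the
enlarged blocks overlap or wrap around the nation.

\begin{lemma}\label{le:corner}
Partition $t$ satisfies $S_r\le m_r^2\,c_t$.
\end{lemma}

\begin{proof}
If a region contains a cell of a block, its corner is reached from that cell by
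at most $m_r-1$ steps to the left and at most $m_r-1$ steps down. So the corner
is represented in the enlarged block, by a pair of colour $t$. Different
regions have different corners, so at most $c_t$ regions are contaminated.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.1]{CT00}}]\label{th:every}
Let $\lambda_1=\dfrac{m_n^2}{m_r^2\,(\lceil m_n/m_r\rceil+1)^2}$. For every
partition:
\begin{enumerate}
\item $S_r/S_c\le 1/\lambda_1$;
\item regional voting retains $A$ if $S_c<\lambda_1N/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Among $w$ consecutive integers, each residue modulo $m_r$ occurs at most
$\lceil w/m_r\rceil\le\lceil m_n/m_r\rceil+1$ times. Hence
$c_t\le p\,(\lceil m_n/m_r\rceil+1)^2$, and Lemma \ref{le:corner} gives item 1.
Item 2 follows by Observation \ref{ob:win}.
\end{proof}

\begin{corollary}\label{co:every}
For every partition, regional voting retains $A$ if $V<\lambda_1\alpha N/2$,
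and does not select $B$ if $V=\lambda_1\alpha N/2$.
\end{corollary}

\begin{proof}
By item 1 and Assumption \ref{as:share}, $S_r\le V/(\alpha\lambda_1)$. So $A$
wins more than half of the regions in the first case, and at least half in the
second.
\end{proof}

\subsection{Improvement by Shifting}

If we may choose the partition once the blocks are placed, we choose the rarest
colour.

\begin{theorem}[{\cite[Theorem 2.2]{CT00}}]\label{th:some}
Let $\lambda_2=\Bigl(\dfrac{m_n}{m_n+m_r-1}\Bigr)^2$. For at least one
partition:
\begin{enumerate}
\item $S_r/S_c\le 1/\lambda_2$;
\item regional voting retains $A$ if $S_c<\lambda_2N/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The enlarged blocks contain $pw^2$ pairs in $m_r^2$ colours, so the rarest
colour $t$ has $m_r^2c_t\le pw^2$. By Lemma \ref{le:corner}, partition $t$ has
$S_r\le pw^2=S_c/\lambda_2$. Item 2 follows by Observation \ref{ob:win}.
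\end{proof}

The proof of Corollary \ref{co:every}, with $\lambda_2$ for $\lambda_1$, gives
the following.

\begin{corollary}\label{co:some}
For at least one partition, regional voting retains $A$ if
$V<\lambda_2\alpha N/2$, and does not select $B$ if $V=\lambda_2\alpha N/2$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:discussion}

\subsection{Conclusion}

The two theorems bound the largest and the smallest of the same numbers $c_t$.
The threshold in Theorem \ref{th:some} has a direct meaning: it says that
$pw^2<N/2$, or that the areas of the enlarged blocks add up to less than half
of the nation.

The regional guarantee $\lambda_i\alpha N/2$ exceeds the exact national
threshold $(\alpha-\frac12)N$ if and only if $\alpha<1/(2-\lambda_i)$. This is
Chen and Tokuda's conclusion that regional voting is the more robust scheme in
a close contest. For $m_n=m_r$, for instance, $\lambda_1=1/4$ and the condition
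is $\alpha<4/7$.

\subsection{Discussion}

Nothing below is needed for the proofs above.

\subsubsection{Does the decision rule matter?}

Item 1 of each theorem does not involve votes, and item 2 uses only that
uncontaminated regions choose $A$. Both theorems therefore hold for any number
of candidates and any rule $G$, provided that the decision in a region depends
only on its own cells and is $A$ when there is no noise. The extension to
eigenface matching conjectured in \cite{CT00} thus holds for the two theorems
under these conditions. Whether a given matcher meets them is an empirical
question.

\subsubsection{Can the constants be improved?}

In Theorem \ref{th:every} our proof allows $\lceil m_n/m_r\rceil+1$ to be
replaced by $\lceil w/m_r\rceil=\lceil(m_n-1)/m_r\rceil+1$, a count that also
appears in the supplement to \cite{LF20}. Theorem \ref{th:some} leaves no such
room.

\begin{observation}
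For all $m_r\ge4$ and $m_n\ge1$, there are a nation satisfying Assumption
\ref{as:regions} and blocks with $S_c=\lambda_2N/2$ such that, in every
partition, $S_r/S_c=1/\lambda_2$ and $A$ wins exactly half of the regions.
\end{observation}

\begin{proof}
Write $r=m_r$. Since $r\le w$, there is a multiple $L$ of $r$ with
$w\le L\le2w$. Take $l=2wL$ and $m=r^2w$, so that $K=2Lw^2$. Place the blocks
so that their enlargements have the corners
\[
  \bigl(i+kL,\ (ir+j)w\bigr),\qquad 0\le i,j<r,\quad 0\le k<L .
\]
Each pair $(i,j)$ has its own horizontal band of height $w$. As $w\le L$ and
$L^2\le l$, the enlarged blocks are disjoint in the nation. Their total area is
$r^2Lw^2=N/2$, so $S_c=\lambda_2N/2$.

For fixed $i$ and $k$, the $r$ enlarged blocks form a rectangle of width $w$
and height $rw$, in each column of which every row residue occurs $w$ times.
For fixed $k$, as $i$ varies, every column residue occurs $w$ times among these
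rectangles. Hence $c_t=Lw^2=K/2$ for all $t$. Every cell of an enlarged block
is the corner of a square of side $r$ that meets the block. So exactly $K/2$
regions of each partition are contaminated, and $S_r=N/2=S_c/\lambda_2$.

It remains to assign the votes. Since $r\ge4$, there are integers
$h_0,\dots,h_{r-1}$ in $[2,r]$ with sum $\lfloor r^2/2\rfloor+1$. In row $y$,
choose $h_{y\bmod r}$ column residues, including those of the first and last
columns of the blocks in that band. (These blocks all have the same residues,
because $r$ divides $L$.) Let exactly the cells of row $y$ with the chosen
residues vote for $A$. Every region then has $\lfloor r^2/2\rfloor+1$ votes for
$A$, the smallest possible majority. A region that meets a block shares with it
a row segment which either reaches the first or last column of the block or has
$r$ cells. This segment contains a vote for $A$, so $A$ loses its majority in
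every contaminated region.
\end{proof}

\section{Example: One Block under All Shifts}\label{sec:example}

Take $m_n=5$ and $m_r=8$, the values in Figure 1 of \cite{CT00}. The enlarged
block is a $12\times12$ square. Among twelve consecutive integers, four
residues modulo $8$ occur twice and four occur once. So $16$ colours occur four
times in the square, $32$ occur twice and $16$ occur once. These are the three
classes of shifts in the original proof, which goes on to compute
\[
  16\cdot4+32\cdot2+16\cdot1=144 .
\]
The proof of Theorem \ref{th:some} uses only that a $12\times12$ square has
$144$ cells. For any number of such blocks it gives a partition with
$S_r/S_c\le144/25$, against the bound $256/25$ that holds for every partition.

\end{document}
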